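\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\fstar}{f^*}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\LPi}{L_2(\Pi)}
\newcommand{\kmin}{\kappa_M}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Eqref}[1]{Eq.~\eqref{#1}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}{Assumption}

\title{An Elementary Proof of the Fast Learning Rate of $\ell_p$-MKL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we reprove Suzuki's fast learning rate for $\ell_p$ multiple kernel
learning ($\ell_p$-MKL) by a short, self-contained argument.
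The proof covers all $p\geq 1$ and retains the sample size condition, the dependence on
the number of kernels, and the exponential confidence level of the original theorem.
After a change of norm on each kernel space, the two random terms in the analysis become
averages of rank-one operators, and one scalar martingale estimate controls both.
No entropy numbers, peeling, symmetrization, contraction or Talagrand's inequality are
used. The constants are explicit, and the assumption on eigenvalue decay is never invoked.
\end{abstract}

\section{Introduction}
Multiple Kernel Learning (MKL), which goes back to \citet{Lanckriet04}, lets the data
choose a combination of $M$ candidate kernels.
\citet{Bach04} identified it with regularization by the sum of the norms in $M$
reproducing kernel Hilbert spaces (RKHSs).
Replacing the sum by an $\ell_p$-norm gives $\ell_p$-MKL \citep{Micchelli05,Kloft09}.

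The early generalization bounds, such as that of \citet{Cortes10}, decrease as
$1/\sqrt{n}$ in the sample size $n$.
Faster rates were first obtained in sparse settings
\citep{Koltchinskii08,Meier09,Koltchinskii10}.
For $\ell_p$-MKL, \citet{Suzuki11a} proved a finite sample bound that leads to the rate
$n^{-\frac{1}{1+s}}M^{1-\frac{2s}{p(1+s)}}R_p^{\frac{2s}{1+s}}$, where $s$ measures the
complexity of the RKHSs and $R_p$ is the mixed norm of the true function.
\citet{Suzuki11b} extended this analysis to general mixed norms.
\citet{Kloft12} estimated the local Rademacher complexity of the $\ell_p$-mixed-norm
ball, assuming uncorrelated RKHSs when $p<2$.
These three analyses rest on the theory of localized empirical processes.

For a single kernel there is another route, through concentration of regularized
covariance operators \citep{Caponnetto07,Smale07}.
\citet{Fischer20} combined it with a sup-norm embedding condition, and \citet{Bach08}
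used cross-covariance operators to study the consistency of MKL.
Two obstacles arise in following this route to Suzuki's bound.
The estimator is given by a resolvent formula only for $p=2$.
Moreover, the usual Hilbert space inequalities \citep{Pinelis94}, followed by a union
bound over the kernels, {\it multiply} the complexity of a kernel by $\log M$, whereas
the bound contains only the {\it maximum} of the two.

In this paper, we remove both obstacles and prove the main theorem of
\citet[Theorem 2]{Suzuki11a} from first principles.
We treat one pair of kernels at a time, so that no operator is inverted and $p$ enters
only through the inequalities of H\"older and Minkowski.
The key observation is that the regularized feature vectors, however long they are, have
second moment at most one in every direction.
It is this directional moment that multiplies $\log M$.

The ingredients have the following origins.
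Our norm is a Hilbertian version of the weight $U_{n,s}$ of \citet{Suzuki11a}, and our
final deterministic step follows his.
The concentration inequality we use is a known consequence of Talagrand's inequality
\citep{Bousquet02}, up to constants.
We prove it in a few lines by the pathwise method of \citet{Rakhlin15}, with a potential
function from online linear optimization \citep{Abernethy08}.
Our contribution is the reduction of the whole theorem to this one inequality.

\section{Preliminary}
We fix the setting, which is that of \citet{Suzuki11a}, and keep his labels for the
assumptions.

\subsection{Problem Formulation}
The data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of a pair $(X,Y)$ with law
$P$ on $\calX\times\Real$, and $\Pi$ is the law of $X$.
Let $\calH_1,\dots,\calH_M$ be RKHSs on $\calX$ with measurable kernels $k_1,\dots,k_M$.
We write $f$ both for a tuple $(f_1,\dots,f_M)$ with $f_m\in\calH_m$ and for the function
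$\sum_m f_m$. For $p\geq1$ and $\lambda>0$, the $\ell_p$-MKL estimator is
\begin{equation}
\label{eq:estimator}
\fhat\in\mathop{\arg\min}_{f}~\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2
+\lambda\|f\|_{\ell_p}^2,
\qquad
\|f\|_{\ell_p}:=\Bigl(\sum_{m=1}^M\|f_m\|_{\calH_m}^p\Bigr)^{\frac1p}.
\end{equation}

\subsection{Notations and Assumptions}
For a scalar or vector valued function $F$ of $(X,Y)$, let $P[F]$ be its expectation and
$P_n[F]$ its sample mean. We put $\|f\|_n^2:=P_n[f^2]$.

\begin{Assumption}{\bf (Basic Assumptions)}
\begin{enumerate}
\item[{\rm (A1)}] $Y=\fstar(X)+\epsilon$ for a tuple $\fstar$ with $\fstar_m\in\calH_m$,
where $\EE[\epsilon\mid X]=0$ and $|\epsilon|\leq L$ for a constant $L>0$.
\item[{\rm (A2)}] Every $\calH_m$ is separable, and $\sup_x k_m(x,x)<1$.
\end{enumerate}
\end{Assumption}

We put $R_p:=\|\fstar\|_{\ell_p}$. Let $\kmin$ be the largest constant such that
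\begin{equation}
\label{eq:kappa}
\kmin\sum_{m=1}^M\|f_m\|_{\LPi}^2\leq\Bigl\|\sum_{m=1}^M f_m\Bigr\|_{\LPi}^2
\qquad(\forall f_m\in\calH_m).
\end{equation}
We leave aside the trivial case in which all the spaces vanish in $\LPi$.
A tuple with one nonzero component then shows that $\kmin\leq1$.

\begin{Assumption}{\bf (Incoherence Assumption)}
\begin{enumerate}
\item[{\rm (A4)}] $\kmin>0$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}{\bf (Embedded Assumption)}
For some $0<s<1$ and $C_1>0$,
\begin{enumerate}
\item[{\rm (A5)}] $\|g\|_\infty\leq C_1\|g\|_{\LPi}^{1-s}\|g\|_{\calH_m}^{s}$
for all $m$ and all $g\in\calH_m$.
\end{enumerate}
\end{Assumption}

In the display of (A5) in \citet{Suzuki11a}, the exponents $s$ and $1-s$ are interchanged.
This is a misprint. The form above is the one used in the proofs there, and it is the
condition of \citet{Steinwart09} and of \citet[Assumption 4]{Suzuki13}.
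For $s\geq\frac12$ the misprinted form implies the one above, because
$\|g\|_{\LPi}\leq\|g\|_{\calH_m}$.
In general the correction is necessary: Appendix~\ref{sec:misprint} shows that the
theorem is false under the misprinted form for every $s<\frac13$.

Suzuki also imposes a Spectral Assumption (A3): the $k$-th eigenvalue of each kernel in
$\LPi$ is at most $ck^{-1/s}$. We do not use it.

\section{Convergence Rate of $\ell_p$-MKL}
The bound is expressed through the same two quantities as in \citet{Suzuki11a}, namely
$\eta(t):=\max(1,\sqrt t,t/\sqrt n)$ and
\[
\zeta_n:=2\left(\sqrt{\frac{M\log M}{n}}
\vee\frac{\lambda^{-\frac s2}M^{\frac{1+s}{2}-\frac sp}}{\sqrt n}
\vee\frac{M^{\frac{1+4s-s^2}{2(1+s)}-\frac{s(3-s)}{p(1+s)}}
\lambda^{-\frac{s(3-s)}{2(1+s)}}}{n^{\frac1{1+s}}}\right).
\]
It helps to introduce $\tau:=\lambda M^{\frac2p-1}$, the regularization per kernel, and
$d:=\tau^{-s}$, which acts as the dimension of one kernel. Collecting exponents gives
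\begin{equation}
\label{eq:zeta}
\zeta_n^2=\frac{4M}{n}\left(\log M\vee d\vee d\,(d^2/n)^{\frac{1-s}{1+s}}\right).
\end{equation}

\begin{Theorem}
\label{th:main}
Assume {\rm (A1), (A2), (A4)} and {\rm (A5)}, and put $\psi:=52\max(1,L,C_1)^2$.
Let $p\geq1$, $\lambda>0$ and $t,t'>0$, and suppose that
\begin{equation}
\label{eq:condition}
\frac{\log M}{\sqrt n}\leq1,\qquad\frac{\psi\sqrt n\,\zeta_n^2}{\kmin}\,\eta(t')\leq1.
\end{equation}
Then, with probability at least $1-e^{-t}-e^{-t'}$,
\[
\|\fhat-\fstar\|_{\LPi}^2\leq\frac{\psi^2}{3\kmin}\,\zeta_n^2\,\eta(t)^2+2\lambda R_p^2.
\]
\end{Theorem}
Appendix~\ref{sec:proofMain} contains the proof.
Theorem 2 of \citet{Suzuki11a} asserts, under \Eqref{eq:condition} and for $t\geq1$, the
larger bound
\begin{equation}
\label{eq:original}
\|\fhat-\fstar\|_{\LPi}^2\leq\frac{\psi^2}{\kmin}\,\zeta_n^2\,\eta(t)^2+\frac83\lambda R_p^2,
\end{equation}
with an unspecified constant $\psi$ depending on $L,s,c,C_1$.
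It is therefore contained in Theorem~\ref{th:main}.

To read off the rate, let $R_p>0$ and take
$\lambda=n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R_p^{-\frac2{1+s}}$, which makes
$Md/n=\lambda R_p^2$.
\Eqref{eq:condition} forces $d\leq\sqrt n$, so the last entry of \Eqref{eq:zeta} can be
ignored. If $\kmin$ stays away from zero and $\sqrt n\,\zeta_n^2\to0$, we obtain
\begin{equation}
\label{eq:rate}
\|\fhat-\fstar\|_{\LPi}^2=\mathcal{O}_p\left(
n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R_p^{\frac{2s}{1+s}}+\frac{M\log M}{n}\right).
\end{equation}
The first term dominates once $n\geq M^{\frac2p}R_p^{-2}(\log M)^{\frac{1+s}{s}}$.

\subsection{Comparison with existing proofs}
The proof of \citet{Suzuki11a} passes from eigenvalues to entropy numbers, from these to
empirical entropy numbers, and then to a local Rademacher bound that rests on chaining.
Peeling turns that bound into a ratio inequality.
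Symmetrization, contraction and three applications of Talagrand's inequality then deal
with the maximum over kernels, the noise, and the empirical norm.
Here this entire chain is replaced by Lemmas~\ref{lem:vector} and~\ref{lem:product},
whose only probabilistic tools are conditioning and Markov's inequality.

\citet{Kloft12} avoid entropy numbers by truncating the spectra.
They need the Khintchine--Kahane and Rosenthal inequalities, and then the general theory
that converts local Rademacher complexities into risk bounds.
For $p<2$ their result does not give Theorem~\ref{th:main}: it assumes uncorrelated
kernels, and it loses a logarithmic factor in $M$ at $p=1$.
The operator proofs of \citet{Caponnetto07} and \citet{Fischer20} treat one kernel and
rely on the closed form of the ridge estimator.

\section{Lower bound of learning rate}
For completeness we also derive the accompanying lower bound of
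\citet[Theorem 3]{Suzuki11a}.
In his model $X=(X^{(1)},\dots,X^{(M)})$ has i.i.d.\ coordinates, and $\calH_m$ is a copy,
acting on $X^{(m)}$, of one RKHS $\widetilde{\calH}$ of mean zero functions.
The eigenvalues of its kernel satisfy $\tilde\mu_k\geq c'k^{-1/s}$ for all $k$, with
$c'>0$. The noise is independent of $X$ and has law $N(0,\sigma^2)$, with $\sigma>0$.

\begin{Theorem}
\label{th:lower}
In this model, if $4c'nR^2\geq\sigma^2M^{2/p}$, then every estimator $\fhat$ satisfies
\[
\sup_{\|\fstar\|_{\ell_p}\leq R}\EE\|\fhat-\fstar\|_{\LPi}^2\geq
\frac{(4c')^{\frac{s}{1+s}}\sigma^{\frac2{1+s}}}{16}\,
n^{-\frac1{1+s}}M^{1-\frac{2s}{p(1+s)}}R^{\frac{2s}{1+s}}.
\]
\end{Theorem}
Appendix~\ref{sec:proofLower} contains the proof.
The right side has the order of the leading term in \Eqref{eq:rate}.
The original statement has no restriction on $R$, but some restriction is needed: the
zero estimator has risk at most $MR^2$, which is $o(R^{2s/(1+s)})$ as $R\to0$.

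\section{Conclusion and Discussion}
The fast learning rate of $\ell_p$-MKL follows from two properties of the regularized
feature vectors: their length is at most $C_1\sqrt d$, and their directional second
moments are at most one.
About the estimator we use only that its objective value does not exceed that of
$\fstar$, so the bound also holds for any approximate solution with this property.
We have not tried to weaken \Eqref{eq:condition} or to remove the term $M\log(M)/n$.

\appendix
\section{Proof of Theorem \ref{th:main}}
\label{sec:proofMain}
We begin with the concentration inequality.

\begin{Lemma}
\label{lem:vector}
Let $W,W_1,\dots,W_n$ be i.i.d.\ in a separable Hilbert space, and let $b,v>0$.
Suppose that $\|W\|\leq b$ a.s., and that $\EE\langle u,W\rangle^2\leq v^2$ whenever
$\|u\|\leq1$. Then for each $z>0$, with probability at least $1-e^{-z}$,
\[
\Bigl\|\frac1n\sum_{i=1}^nW_i-\EE W\Bigr\|
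\leq\frac2{\sqrt n}\Bigl(b+v\sqrt z+\frac{bz}{\sqrt n}\Bigr).
\]
\end{Lemma}
\begin{proof}
Put $Z_k:=W_k-\EE W$, $S_k:=Z_1+\dots+Z_k$, $S_0:=0$, and
\[
r_k:=\sqrt{\|S_k\|^2+4b^2(n-k)}\quad(0\leq k\leq n),\qquad
D_k:=\langle S_{k-1}/r_{k-1},Z_k\rangle\quad(1\leq k\leq n).
\]
Expanding $\|S_{k-1}+Z_k\|^2$ and using $\|Z_k\|\leq2b$ gives
$r_k^2\leq r_{k-1}^2+2r_{k-1}D_k$.
Hence $r_k\leq(r_k^2+r_{k-1}^2)/(2r_{k-1})\leq r_{k-1}+D_k$, and so
\[
\|S_n\|=r_n\leq2b\sqrt n+\sum_{k=1}^nD_k .
\]
The vector $S_{k-1}/r_{k-1}$ lies in the unit ball and is determined by
$W_1,\dots,W_{k-1}$. Given these, $D_k$ therefore has mean zero and variance at most
$v^2$, and $|D_k|\leq2b$.
Let $\theta:=(2b+v\sqrt{n/z})^{-1}$.
Since $e^y\leq1+y+y^2$ for $|y|\leq1$, successive conditioning gives
$\EE\exp(\theta\sum_kD_k)\leq\exp(n\theta^2v^2)$.
By Markov's inequality, with probability at least $1-e^{-z}$,
\[
\sum_{k=1}^nD_k\leq n\theta v^2+z/\theta\leq2v\sqrt{nz}+2bz.\qedhere
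\]
\end{proof}

Next we change the norm. Recall that $\tau=\lambda M^{2/p-1}$ and $d=\tau^{-s}$.
Let $\calG_m$ be the space $\calH_m$ with the Hilbert norm
\[
|g|_m:=\bigl(\|g\|_{\LPi}^2+\tau\|g\|_{\calH_m}^2\bigr)^{1/2}.
\]
By (A2) this norm is equivalent to $\|\cdot\|_{\calH_m}$, so $\calG_m$ is a separable
RKHS. Let $\Phi_m$ be its feature map, so that $g(x)=\langle g,\Phi_m(x)\rangle_{\calG_m}$.
Since $\|g\|_{\LPi}\leq|g|_m$ and $\|g\|_{\calH_m}\leq\tau^{-1/2}|g|_m$, (A5) gives
$\|g\|_\infty\leq B|g|_m$ with $B:=C_1\sqrt d$. Thus\footnote{By separability, $\Phi_m$ is
measurable, and $|\Phi_m(x)|_m$ is a supremum of $g(x)$ over countably many $g$ in the
unit ball. So $\|\cdot\|_\infty$ may also be read as an essential supremum.}
\begin{equation}
\label{eq:feature}
|\Phi_m(X)|_m\leq B\quad\text{a.s.},\qquad
\EE\langle g,\Phi_m(X)\rangle_{\calG_m}^2=\|g\|_{\LPi}^2\leq|g|_m^2 .
\end{equation}
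Put $\rho:=B\vee\sqrt{\log M}$.
The next lemma serves for both the noise and the empirical norm.

\begin{Lemma}
\label{lem:product}
Suppose that $\log M\leq\sqrt n$. Let $V=V(X,Y)$ take values in a separable Hilbert space
$\calK$, with $\|V\|\leq a$ a.s.\ for some $a>0$.
Then for each $m$ and $t>0$, with probability at least $1-M^{-2}e^{-t}$,
\[
\bigl\|(P_n-P)[gV]\bigr\|\leq\frac{13\,a\rho\,\eta(t)}{\sqrt n}\,|g|_m
\qquad(\forall g\in\calH_m).
\]
\end{Lemma}
\begin{proof}
Regard the rank-one map $W:g\mapsto g(X)V$ as a random element of the space of
Hilbert--Schmidt operators from $\calG_m$ to $\calK$.
Its norm is $\|V\|\,|\Phi_m(X)|_m\leq aB$.
Let $\|T\|_{\HS}\leq1$, and let $\{e_j\}$ be an orthonormal basis of $\calK$.
As $\langle T,W\rangle_{\HS}=\langle T\Phi_m(X),V\rangle$, \Eqref{eq:feature} gives
\[
\EE\langle T,W\rangle_{\HS}^2\leq a^2\,\EE\|T\Phi_m(X)\|^2
=a^2\sum_j\EE\langle T^*e_j,\Phi_m(X)\rangle_{\calG_m}^2
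\leq a^2\sum_j|T^*e_j|_m^2\leq a^2 .
\]
The left side is also at most $(aB)^2$.
So Lemma~\ref{lem:vector} applies with $b=aB$, $v=a\min(1,B)$ and $z=t+2\log M$.
Here $v\sqrt z\leq a(B\sqrt t+\sqrt{2\log M})$ and $z/\sqrt n\leq t/\sqrt n+2$.
With the stated probability, then,
\[
\bigl\|(P_n-P)[W]\bigr\|_{\HS}
\leq\frac{2a}{\sqrt n}\Bigl(3B+B\sqrt t+\frac{Bt}{\sqrt n}+\sqrt{2\log M}\Bigr)
\leq\frac{2(5+\sqrt2)\,a\rho\,\eta(t)}{\sqrt n}.
\]
It remains to apply this operator to $g$ and to note that $2(5+\sqrt2)<13$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Lemma~\ref{lem:product} at level $t$ with $V=\epsilon$ and $a=L$, noting that
$P[\epsilon g]=0$.
Apply it also at level $t'$ with $V=\Phi_{m'}(X)$ and $a=\rho$, and take the inner
product with $g'\in\calG_{m'}$.
By the union bound, with probability at least $1-e^{-t}-e^{-t'}$,
\begin{equation}
\label{eq:event}
|P_n[\epsilon g]|\leq\frac{13L\rho\,\eta(t)}{\sqrt n}\,|g|_m,\qquad
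|(P_n-P)[gg']|\leq\frac{13\rho^2\eta(t')}{\sqrt n}\,|g|_m|g'|_{m'}
\end{equation}
for all $m,m'$ and all $g\in\calH_m$, $g'\in\calH_{m'}$.
The rest of the proof is deterministic on this event. Put
\[
h:=\fhat-\fstar,\qquad A:=\sum_{m=1}^M|h_m|_m,\qquad
Q:=\|h\|_{\LPi}^2+\lambda\|h\|_{\ell_p}^2,\qquad K:=\max(1,L,C_1),
\]
so that $\psi=52K^2$.

\medskip\noindent{\it Step 1.}
We have $\sqrt\tau\,M^{1-1/p}=\sqrt{M\lambda}$.
The Cauchy--Schwarz inequality, \Eqref{eq:kappa} and H\"older's inequality therefore give
\[
A\leq\sum_m\|h_m\|_{\LPi}+\sqrt\tau\sum_m\|h_m\|_{\calH_m}
\leq\sqrt{\frac M\kmin}\,\|h\|_{\LPi}+\sqrt{M\lambda}\,\|h\|_{\ell_p}
\leq\sqrt{\frac{2MQ}{\kmin}},
\]
where the last step uses $\kmin\leq1$.
By \Eqref{eq:zeta}, $M\rho^2/n\leq K^2\zeta_n^2/4$. Hence
\begin{equation}
\label{eq:A}
\frac{\rho^2A^2}{n}\leq\frac{K^2\zeta_n^2\,Q}{2\kmin}.
\end{equation}

\medskip\noindent{\it Step 2.}
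Sum \Eqref{eq:event} over the components of $h$ and insert \Eqref{eq:A}.
Using \Eqref{eq:condition} in the first line and $\alpha\beta\leq\alpha^2+\beta^2/4$ in
the second, we get
\begin{align*}
\|h\|_{\LPi}^2-\|h\|_n^2&\leq\frac{13\rho^2\eta(t')}{\sqrt n}A^2
\leq\frac{\psi\sqrt n\,\zeta_n^2\,\eta(t')}{\kmin}\cdot\frac Q8\leq\frac Q8,\\
2P_n[\epsilon h]&\leq\frac{26L\rho\,\eta(t)}{\sqrt n}A
\leq\sqrt{\frac Q8}\cdot\frac{\psi\,\zeta_n\,\eta(t)}{\sqrt{\kmin}}
\leq\frac Q8+\frac{\psi^2\zeta_n^2\,\eta(t)^2}{4\kmin}.
\end{align*}

\medskip\noindent{\it Step 3.}
Comparing the objective \eqref{eq:estimator} at $\fhat$ and at $\fstar$ gives
$\|h\|_n^2+\lambda\|\fhat\|_{\ell_p}^2\leq2P_n[\epsilon h]+\lambda R_p^2$.
With Step 2, this yields
\[
\|h\|_{\LPi}^2+\lambda\|\fhat\|_{\ell_p}^2
\leq\frac Q4+\frac{\psi^2\zeta_n^2\,\eta(t)^2}{4\kmin}+\lambda R_p^2 .
\]
By the triangle inequality,
$Q\leq\|h\|_{\LPi}^2+2\lambda\|\fhat\|_{\ell_p}^2+2\lambda R_p^2$. Therefore
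\[
\frac34\|h\|_{\LPi}^2\leq\frac{\psi^2\zeta_n^2\,\eta(t)^2}{4\kmin}+\frac32\lambda R_p^2,
\]
and multiplying by $4/3$ proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{th:lower} (minimax learning rate)}
\label{sec:proofLower}
\begin{proof}
We use Assouad's hypercube argument \citep[see][Chapter 2]{Tsybakov09}.
Let $\phi_k\in\widetilde{\calH}$ be the $L_2$-orthonormal eigenfunctions of the kernel.
They are orthogonal in $\widetilde{\calH}$, with squared norms $1/\tilde\mu_k$.
Since the coordinates are independent and each $\phi_k$ has mean zero, the functions
$\phi_{m,k}(x):=\phi_k(x^{(m)})$ are orthonormal in $\LPi$. Put
\[
a:=\frac{\sigma}{2\sqrt n},\qquad
J_0:=\Bigl(\frac{c'R^2}{a^2M^{2/p}}\Bigr)^{\frac s{1+s}}\geq1,\qquad
J:=\lfloor J_0\rfloor\geq\frac{J_0}2 .
\]
For $\omega\in\{\pm1\}^{M\times J}$ let $f^\omega:=a\sum_m\sum_{k\leq J}\omega_{m,k}\phi_{m,k}$.
Then $\|f^\omega_m\|_{\calH_m}^2\leq a^2J^{1+1/s}/c'\leq R^2M^{-2/p}$, so
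$\|f^\omega\|_{\ell_p}\leq R$.

Suppose that $\omega$ and $\omega'$ differ only in the entry $(m,k)$.
The two laws of the sample have Kullback--Leibler divergence $n(2a)^2/(2\sigma^2)=1/2$.
By Pinsker's inequality, the minimum of their densities has integral at least $1/2$.
Write $\hat\theta_{m,k}:=\langle\fhat,\phi_{m,k}\rangle_{\LPi}$.
As $(y-a)^2+(y+a)^2\geq2a^2$ for all real $y$,
\[
\EE_\omega(\hat\theta_{m,k}-a\omega_{m,k})^2
+\EE_{\omega'}(\hat\theta_{m,k}-a\omega'_{m,k})^2\geq a^2 .
\]
Average over $\omega$, sum over $(m,k)$ and use Bessel's inequality. This gives
\[
\max_\omega\EE_\omega\|\fhat-f^\omega\|_{\LPi}^2\geq\frac{MJa^2}{2}
\geq\frac{\sigma^2MJ_0}{16n},
\]
which is the claimed bound.
\end{proof}

\section{The exponents in the Embedded Assumption}
\label{sec:misprint}
Let $s<\frac13$, and suppose that (A5) is replaced by
$\|g\|_\infty\leq C_1\|g\|_{\calH_m}^{1-s}\|g\|_{\LPi}^{s}$.
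We show that no constant $\psi=\psi(L,s,c,C_1)$ then makes the statement
\eqref{eq:original} true, even under (A3).

Take $n\geq2$, $M=1$, $\calX=\{0,1\}$, $\Pi(\{1\})=1/n$ and
$k_1(x,x')=n^{-\frac s{1-s}}xx'$. The RKHS consists of the functions $g(x)=\beta x$, and
\[
\|g\|_\infty^2=\beta^2,\qquad\|g\|_{\LPi}^2=\beta^2/n,\qquad
\|g\|_{\calH_1}^2=\beta^2n^{\frac s{1-s}} .
\]
Let $Y=\fstar(X)=\beta X$.
All the assumptions, with the interchanged exponents, hold with $L=c=C_1=\kmin=1$.
Choose $\lambda=\frac14n^{-\frac1{1-s}}$ and $t=t'=3$.
Then $d=4^sn^{\frac s{1-s}}=o(\sqrt n)$, so $\sqrt n\,\zeta_n^2\to0$ by \Eqref{eq:zeta}.
Fix $n$ so large that \Eqref{eq:condition} holds.

With probability $(1-1/n)^n\geq\frac14>2e^{-3}$, every $x_i$ equals $0$.
In that case $\fhat=0$, and the left side of \Eqref{eq:original} is $\beta^2/n$.
The right side is $\frac23\beta^2/n$ plus a term that does not depend on $\beta$.
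So the inequality fails for large $\beta$.

\end{document}
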